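# Topological Graph Neural Networks with Zigzag Filtrations

Claude

*Autonomous unpublished manuscript*

## Abstract

The topological graph layer TOGL gives each vertex its persistence tuples from several learnt filtrations. Its authors suggest zigzag filtrations, which delete vertices as well as insert them, as a way to strengthen it. We bound the distinguishing power that zigzags add and the cost of attaining it. Our networks have arbitrary depth and width, use graph homology in dimensions 0 and 1, and remain equivariant by averaging over tie-breaks. Each additional up-and-down *sweep* of the zigzag separates new pairs of graphs, but the power stays strictly below the two-dimensional folklore Weisfeiler–Lehman test. If a network reads only barcodes, or one tuple per vertex at a time, then attaining its limit on $n$-vertex graphs takes $2^{\Theta(n)}$ sweeps. The lower bound holds for graphs of bounded degree. If two tuples are read jointly, $2^{n^{o(1)}}$ sweeps suffice, and with $\lfloor\log n\rfloor+2$ tuples, $n^{O(\log n)}$ suffice. Deciding whether some zigzag of labels separates two graphs is PSPACE-complete.

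## 1 Introduction

Persistent homology lets a graph neural network (GNN) see connectivity that message passing misses. In TOGL (Horn et al., 2022), a network learns $k$ filtrations and combines, at each vertex, the $k$ tuples which that vertex creates. Horn et al. prove that this exceeds the Weisfeiler–Lehman test WL[1]. They close by proposing extended persistence and zigzag filtrations as further improvements. We ask how far this proposal can raise expressive power.

A motivating example shows why deleting vertices helps. Close a long two-lane track into a loop, with or without a twist that exchanges the lanes. Then add edges that fuse the lanes whenever two distant stretches are present together. An increasing filtration fuses the lanes before it sees the whole loop. A zigzag can instead move two short windows around the loop, deleting what lies behind them, and so detect the twist. We show that the two windows can be forced to run an exponentially long computation before they meet again.

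**Our contributions.** We define a zigzag version of TOGL, with ties averaged out, and prove that its power grows strictly with the number of sweeps. We then bound the number of sweeps after which it stops growing on $n$-vertex graphs.

| Tuples read jointly per vertex | Lower bound | Upper bound |
|---|---|---|
| none (barcodes only) | $2^{\Omega(n)}$ | $9^n$ |
| $k=1$ | $2^{\Omega(n)}$ | $9^n$ |
| any $k\ge2$ | $\Omega(n)$ | $2^{n^{O(1/\log\log n)}}$ |
| any $k\ge\lfloor\log n\rfloor+2$ | $\Omega(n)$ | $n^{O(\log n)}$ |

Each row achieves at least the limiting power of the rows above it. Combining several filtrations at a vertex, which is a distinctive feature of TOGL, therefore removes an exponential cost that no amount of depth or width removes.

## 2 Background: Zigzag Persistence

Graphs are finite, simple and vertex-labelled. Given a vertex colouring and a set $S$ of colours, $G[S]$ is the subgraph induced by the vertices with colours in $S$.

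A *zigzag* is a sequence $Z=(S_1,\dots,S_L)$ of colour sets in which consecutive sets are nested, in either direction. Over any fixed field, the homology of the graphs $G_t=G[S_t]$ decomposes into intervals, called *bars*, which form the *barcode* (Carlsson and de Silva, 2010).

A *sweep* is a stretch $S_s\subseteq\dots\subseteq S_p\supseteq\dots\supseteq S_t$. We say that $Z$ has at most $T$ sweeps if $T$ such stretches cover it. An ordinary filtration is one sweep. So is the sequence of sublevel sets followed by superlevel sets, whose barcode is equivalent to extended persistence (Carlsson et al., 2009). Restricting $Z$ to a window $Z[s,t]$, or prefixing a subset of $S_1$, adds no sweeps.

The *space-time graph* $G^Z$ has a vertex $(v,t)$ for each $v\in G_t$. Its *horizontal* edges are those of the graphs $G_t$. Its *vertical* edges join $(v,t)$ to $(v,t+1)$ whenever both exist. The following description is known (see Kim and Mémoli, 2021; Dey and Hou, 2021), and Appendix A recalls its proof.

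**Lemma 1.** *The number of 0-dimensional bars containing $[s,t]$ is the number of components of $G^{Z[s,t]}$ that meet both times $s$ and $t$. The number of 1-dimensional bars containing $[s,t]$ is $\beta_1(G[S_s\cap\dots\cap S_t])$. These numbers determine the barcodes.*

**Notation.** Logarithms have base 2, and 2-FWL is the two-dimensional folklore Weisfeiler–Lehman test. For a relation $R$, put $R(v)=\{u:(v,u)\in R\}$. We call $R$ *regular* if $|R(v)|$ is constant on its source set, and we call this constant its *degree*.

## 3 Related Work

Hofer et al. (2020) learn a filtration for a readout function, and Horn et al. (2022) turn this into a layer with several filtrations. The closest theoretical work is by Immonen et al. (2023). They show that separation by the 0-dimensional diagram of an increasing vertex-colour filtration is witnessed by a single set of colours. By our Theorem 4, zigzags have no comparable short certificate unless NP = PSPACE. Ballester and Rieck (2024) compare persistence with the higher Weisfeiler–Lehman tests.

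Other work goes beyond increasing filtrations. Zhang et al. (2022) learn extended persistence. Ji et al. (2026) interleave inclusions with contractions and prove gains in expressivity. Ferrari et al. (2026) differentiate through zigzag barcodes and exhibit a time-varying task that defeats frame-by-frame persistence. We know of no earlier bounds on how long a zigzag must be to separate two static graphs.

Our proofs borrow several classical ideas:

- hiding a twist in a graph (Cai et al., 1992);
- the dimension argument for equivalence of weighted automata (Schützenberger, 1961);
- the mountain-climbing lemma (Whittaker, 1966; Goodman et al., 1989);
- the doubling argument that bounds the number of subgroups of a finite group.

## 4 A Zigzag Graph Layer

Fix a zigzag and a linear order $\pi$ of the vertices. Let $v$ first appear at time $s$, with $G_0=\emptyset$. We say that $v$ *survives until* $t\ge s$ if the component of $(v,s)$ in $G^{Z[s,t]}$ satisfies three conditions:

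1. It meets time $t$.
2. It contains no $(u,s)$ with $u\in G_{s-1}$.
3. Among its vertices at time $s$, the vertex $v$ comes first in $\pi$.

Survival until $t+1$ implies survival until $t$. The *tuple* $\tau^\pi(v)$ records $s$ and the last such $t$, with dummy values where these do not exist. For an increasing filtration this is the elder rule with ties broken by $\pi$, so it is the tuple used by TOGL.

A **$(k,T)$-network** starts from the labels and updates real feature vectors $h_v$ through finitely many layers. The current features serve as colours, and each layer may choose any zigzags of feature sets with at most $T$ sweeps. The available layers are:

- **Message passing:** $h_v$ becomes a function of $h_v$ and the multiset of neighbouring features.
- **Global:** $h_v$ becomes a function of $h_v$, the multiset of all features, and the 0- and 1-dimensional barcodes of a zigzag.
- **Vertex-level**, if $k\geq1$: for $k$ zigzags and a uniformly random order $\pi$,
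$$h_v\leftarrow \mathbb E_\pi\,\Psi\big(h_v,\tau_1^\pi(v),\dots,\tau_k^\pi(v)\big).$$

All functions are arbitrary. The network *separates* two graphs if their final multisets of features differ. The average over $\pi$, as in relational pooling (Murphy et al., 2019), makes the layer equivariant when filtration values tie. A $(1,T)$-network may use any number of zigzags, since $k$ limits only how many tuples enter one average.

**Limitations.** Our results concern distinguishing power and say nothing about training or test accuracy. The vertex-level layer corresponds to the *local* embedding functions of Horn et al. We do not model their DeepSets embedding or their edge-wise concatenation of cycle tuples across filtrations. The lower bounds do not cover random node features or tie-breaking by vertex index, neither of which is deterministic and equivariant.

### 4.1 Stable Colourings

Let $G,H$ have $n$ vertices each, and put $W=G\sqcup H$. A colouring of $W$ that refines the labels is *equitable* if vertices of one colour have equally many neighbours of each colour, and every colour is equally frequent in $G$ and $H$. Write $W_a$ for the class of colour $a$.

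The quotient graph $Q$ joins two colours if some edge joins their classes. We call the components of $Q^Z$ *clusters*. By equitability, a walk in $Q^Z$ lifts to $W^Z$ from every vertex above its start. Hence each component of $W^Z$ projects onto a cluster.

For $a,b\in S_1$, possibly equal, the *link* of $Z$ from $a$ to $b$ is
$$R^Z_{ab}=\{(u,v)\in W_a\times W_b:\ (u,1)\text{ and }(v,1)\text{ are connected in }W^Z\}.$$
An equitable colouring is **$(k,T)$-stable** if the links of zigzags with at most $T$ sweeps satisfy the following conditions.

- **(S0)** Each equivalence relation $R^Z_{aa}$ has equally many classes in $G$ and in $H$.
- **(Sk)** For all $a,b$, every intersection of between 1 and $k$ links from $a$ to $b$ is regular on $W_a$.

The second condition is empty for $k=0$ and implies the first for $k\ge1$.

**Lemma 2.** *No $(k,T)$-network separates $G$ and $H$ if and only if they have a $(k,T)$-stable colouring.*

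*Proof sketch.* A vertex comes first in each of the sets $K_1,\dots,K_k$ containing it with probability $1/|\bigcup_i K_i|$. A vertex-level layer therefore measures sizes of unions, and hence sizes of intersections. Appendix A gives the details. ∎

### 4.2 Expressive Power

**Theorem 1.** *For all $k\ge0$ and $T\ge1$, some pair of graphs with at most $24(T+1)$ vertices each is separated by a $(k,T+1)$-network but by no $(k,T)$-network. Every pair separated by any $(k,T)$-network is separated by 2-FWL, and the converse fails.*

The examples are the twisted tracks of the introduction (Appendix C.2). The comparison with 2-FWL is proved in Appendix B.3.

Let $\Lambda_k(n)$ be the least $T$ such that $(k,T)$-networks separate every pair of $n$-vertex graphs that some $(k,T')$-network separates, for any $T'$. Theorem 1 gives $\Lambda_k(n)=\Omega(n)$ for all $k$, after padding with isolated vertices of a new label.

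**Theorem 2.** *For $k\in\{0,1\}$ we have $2^{\Omega(n)}\le\Lambda_k(n)\le9^n$. More precisely, there is $\gamma>0$ such that, for all large $n$, some WL[1]-equivalent $n$-vertex graphs with at most 37 labels and maximum degree at most 68 have both of these properties:*

1. *No $(1,T)$-network with $T\le2^{\gamma n}$ separates them.*
2. *The 0-dimensional barcode of one zigzag of labels separates them.*

*Proof sketch.* Two moving windows each carry $\Theta(n)$ bits, encoded in which vertices are connected through the past. We make them count (Section 5.2). For the upper bound, stability is a system of linear equations in a space of dimension $9^n$ (Appendix B.1). ∎

**Theorem 3.** *For every $k\ge2$ we have $\Lambda_k(n)\le2^{n^{O(1/\log\log n)}}$. For $k\geq\lfloor\log n\rfloor+2$ we have $\Lambda_k(n)\le n^{O(\log n)}$. In the latter case, $(k,n^{O(\log n)})$-networks separate every pair of $n$-vertex graphs separated by any $(k',T')$-network. The implied constants are absolute.*

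*Proof sketch.* Every link comes from a zigzag that holds at most three colours at a time. Regularity of intersections leaves room for only a few distinct links, so long zigzags repeat themselves and can be shortened (Appendix B.2). ∎

**Theorem 4.** *Deciding whether some zigzag of labels gives two graphs different barcodes is PSPACE-complete. It remains so when the labels form an equitable colouring.*

The proof is in Section 5.3.

## 5 Examples

### 5.1 Setup: Two-Register Machines

Fix a set $I$ of size $r\ge3$. An *operation* on $\mathbb F_2^I$ is a coordinate permutation followed by addition of a fixed vector. It induces a permutation of $\Omega=I\times\mathbb F_2$ that carries the set $\{(i,x_i):i\in I\}$ to the corresponding set for the image of $x$. This permutation commutes with the *flip* $\iota(i,\varepsilon)=(i,\varepsilon+1)$. We call $\varepsilon$ the *sign*.

A *machine* has two registers $A,B$, with contents $x,y\in\mathbb F_2^I$, and a triangle-free graph $C$ of *states*, including distinct states $\mathsf{in}$ and $\mathsf{out}$. Each oriented edge carries one operation per register, and the reversed edge carries the inverses. Each register has a set of *test states* that includes $\mathsf{in}$ and $\mathsf{out}$.

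A *run* is a walk from $\mathsf{in}$ to $\mathsf{out}$, started with $x=y=0$. It is *accepted* if each register holds a constant vector whenever the walk is at one of that register's test states. Let $\ell$ be the least length of an accepted run, or $\infty$ if there is none.

A shortest accepted run visits $\mathsf{in}$ and $\mathsf{out}$ only at its ends. Otherwise we could keep a prefix or a suffix, because operations commute with adding the all-ones vector.

A machine defines graphs $G,H$ on the vertices $(p,X,\omega)\in V(C)\times\{A,B\}\times\Omega$, with labels $(p,X)$ and four kinds of edges.

- **Transitions.** For each edge $pq$ of $C$, match the classes $(p,X)$ and $(q,X)$ by the permutation of register $X$.
- **Tests.** If $p$ is a test state of $X$, put a cycle through $I\times\{0\}$ in class $(p,X)$, together with its image under $\iota$.
- **Bridges.** Match $(\mathsf{in},A)$ with $(\mathsf{in},B)$ by the identity. Match $(\mathsf{out},A)$ with $(\mathsf{out},B)$ by the identity in $G$ and by $\iota$ in $H$.
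- **Clashes.** For distinct non-adjacent states $p,q$ and all $X,X'$, join $(p,X)$ and $(q,X')$ by an alternating cycle through all their $4r$ vertices.

The labels form an equitable colouring, so $G$ and $H$ are WL[1]-equivalent.

**Lemma 3.** *If $T<\ell$, the labels are $(1,T)$-stable. If $\ell<\infty$, some zigzag of labels with at most $\ell$ sweeps gives $G$ and $H$ different 0-dimensional barcodes.*

*Proof sketch.* Clashes force a useful zigzag to move both registers along one walk in $C$, by at most one edge per sweep. A failed test fuses everything. The twist is therefore visible only along an accepted run. Appendix C.1 gives the details. ∎

### 5.2 A Counter: The Lower Bound of Theorem 2

Let $r=3^j$ and $m=2r/3$. Since 2 has order $m$ modulo $r$, the field $F=\mathbb F_{2^m}$ is generated by a primitive $r$-th root of unity $\zeta$. The group $I=\langle\zeta\rangle$ thus spans $F$ over $\mathbb F_2$.

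Encode $x\in F$ injectively as $(\operatorname{Tr}(xu))_{u\in I}$. Multiplication by $\zeta$ and addition of a fixed element are then operations. If the code of $x$ is constant, then $\zeta x=x$. A test therefore asks whether a register is zero.

Let $\alpha$ generate $F^\times$. Its order in $F^\times/I$ is $N=(2^m-1)/r$. Put $h=\lfloor N/2\rfloor$ and build the following machine.

- The states $P,U,P',U'$ form a 4-cycle, in this order, with identity operations. The state $U$ tests $x$, and $U'$ tests $y$.
- At $P$ there are loops $(x,y)\mapsto(\zeta x,\zeta y)$ and $(x,y)\mapsto(x+1,y+\alpha)$.
- At $P'$ there are loops $(x,y)\mapsto(\zeta x,\zeta y)$ and $(x,y)\mapsto(x+1,y+1)$.
- The edge $\mathsf{in}\to P$ adds $(0,1)$, and the edge $P\to\mathsf{out}$ adds $(0,\alpha^h)$.

Each loop is drawn as a 4-cycle, three of whose edges carry the identity. This gives 18 states.

*An accepted run exists.* Conjugating the translations by the rotation and composing the results, we can add $(c,\alpha c)$ at $P$ and $(c,c)$ at $P'$, for any $c\in F$. From $(0,y)$ at $P$, pass through $U$ to $P'$ and change the contents to $(y,0)$. Then pass through $U'$ to $P$ and change them to $(0,\alpha y)$. After $h$ such rounds we can exit.

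*Every accepted run is long.* Along a shortest one, follow the coset in $F^\times/I$ of $y+\alpha x$ at $P$, and of $y+x$ at $P'$. Loops preserve this coset. So does crossing $U$, where $x=0$. Crossing $U'$, where $y=0$, multiplies it by $\alpha^{\pm1}$. It starts at $1$ and must end at $\alpha^h$, so $\ell\ge h=2^{\Omega(r)}$.

The graphs have $72r$ vertices, 36 labels and maximum degree $4\cdot16+1+2+1=68$. For general $n$, take the largest $r=3^j$ with $72r\le n$ and pad with isolated vertices of a new label, which preserves stability. Lemmas 2 and 3 now give the lower bound. ∎

The labels can be dropped at the price of a larger constant degree. The proof of Lemma 3 only needs each clash to be a connected regular bipartite graph. For large $r$, give the clashes distinct positive powers of 100 as degrees. The degree of a vertex then determines its label.

### 5.3 Sliding Tokens: Proof of Theorem 4

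For membership, we use Lemma 1. In dimension 1, guess a single label set. In dimension 0, guess a window one set at a time, storing only which vertices of the first and current slices are connected. This takes polynomial space, so Savitch's theorem applies.

For hardness we use the following problem, which is PSPACE-complete (Hearn and Demaine, 2005). Given independent sets $U_0,U_1$ of a graph $\Gamma$, can one reach $U_1$ from $U_0$ by sliding one token at a time along an edge, keeping the set independent?

Let $I$ consist of $V(\Gamma)$ and three coordinates that never change, so that tests are zero tests. A hub state $P$ tests $y$. The edges $\mathsf{in}\to P$ and $P\to\mathsf{out}$ add the indicator vectors of $U_0$ and $U_1$, respectively, to $x$.

For each edge $ij$ of $\Gamma$, let $J$ consist of $i$, $j$ and their neighbours, and attach a 4-cycle $P,P_1,P_2,P_3$. The edge $PP_1$ adds $e_i$ to $x$, the edge $P_3P$ adds $e_j$ to $x$, and the other two edges carry the identity. The state $P_2$ tests $x$. At $P_1$ and $P_3$ there are subdivided loops adding $(e_l,e_l)$, for each $l\in V(\Gamma)\setminus J$.

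Inside this gadget, $x+y$ is invariant and $y$ vanishes on $J$. Returning to $P$ by the entry edge therefore changes nothing. Crossing from the $P_1$ side is possible exactly when the content $x$ held at $P$ agrees with $e_i$ on $J$, and it adds $e_i+e_j$. For an independent set, this is exactly a legal slide from $i$ to $j$. The other direction is symmetric.

Thus $\ell<\infty$ exactly for yes-instances. By Lemmas 2 and 3, these are exactly the instances for which some zigzag gives different barcodes. ∎

## 6 Conclusion

Zigzag filtrations extend the equivariant version of TOGL through an infinite strict hierarchy that stays below 2-FWL. When tuples are read one at a time, exhausting this hierarchy takes exponentially many sweeps, and the bound is tight up to the constant in the exponent. Reading tuples jointly reduces the cost to subexponential for two filtrations and to quasi-polynomial for logarithmically many. We have not determined $\Lambda_k(n)$ for $k\ge2$. In particular, it is open whether polynomially many sweeps suffice.

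## A Barcodes and Stable Colourings: Proofs

*Proof of Lemma 1.* Restrict the homology module to $[s,t]$. The number of bars containing this window is the rank of the map from the limit to the colimit. Indeed, this rank is additive, equals 1 for the full interval, and equals 0 for any other interval. Inclusion–exclusion recovers the barcode from these numbers.

In dimension 0, the module splits over the components of $G^{Z[s,t]}$. A component that misses an end contributes 0. For any other component, the colimit is one-dimensional and is given by the sum of coefficients. Take a path from time $s$ to time $t$. Its signed crossings between consecutive times are 0-chains with coefficient sum 1, and its horizontal edges show that successive chains are homologous. They define an element of the limit with non-zero image, so the component contributes 1.

In dimension 1, all maps are inclusions of subspaces of the cycle space of $G$. The limit is their intersection, which is the cycle space of $G[S_s\cap\dots\cap S_t]$. It injects into the colimit, since the colimit maps to the cycle space of $G$. ∎

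*Proof of Lemma 2.* Suppose that a colouring is $(k,T)$-stable. We show by induction over layers that features are constant on each class $W_a$, which implies that the outputs agree. Message passing is covered by equitability.

Consider a global layer. In a window $[s,t]$, the number of components above a cluster containing $(a,s)$ is the number of classes of $R^{Z[s,t]}_{aa}$. By (S0) and Lemma 1, the 0-dimensional barcodes agree. The graphs $G[S]$ and $H[S]$ have equally many vertices and edges by equitability, and equally many components by (S0). So the 1-dimensional barcodes agree as well.

Consider a vertex-level layer and $v\in W_a$. The first two survival conditions depend only on the cluster, and hence only on $a$. The third says that $v$ comes first in
$$K(v)=\bigcup_{b\in S_s}R^{Z[s,t]}_{ab}(v).$$
Choose a non-empty subfamily of the $k$ zigzags and a time for each. The probability that $v$ survives until all these times is either 0, for a reason depending only on $a$, or
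$$1\Big/\Big|\bigcup_iK_i(v)\Big|.\tag{1}$$
By inclusion–exclusion and (Sk), this depends only on $a$. These probabilities determine the joint law of the tuples, so the new feature depends only on $a$.

Conversely, suppose that no $(k,T)$-network separates $G$ and $H$. Networks can be run on separate feature coordinates, so one of them induces a finest colouring of $W$. No further layer refines this colouring or separates the graphs. In particular, it is equitable.

For (S0), truncate $Z$ at the last time met by the cluster of $(a,1)$, and prefix $\{a\}$. By Lemma 1, the number of full-length 0-dimensional bars is the number of classes of $R_{aa}^Z$. It must agree in $G$ and $H$.

For (Sk), prefix $\{a,b\}$ to each of the given zigzags $Z_i$. A vertex $v\in W_a$ survives until the last time of its cluster exactly when it comes first in
$$K_i(v)=R^{Z_i}_{aa}(v)\cup R^{Z_i}_{ab}(v).$$
One layer can output (1) for all subfamilies, so $|\bigcap_iK_i(v)|$ is constant on $W_a$. Prefixing $\{a\}$ instead shows that $|\bigcap_iR^{Z_i}_{aa}(v)|$ is constant. For $a\ne b$, subtract the second quantity from the first. ∎

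## B Upper Bounds: Proofs

By Lemma 2, we obtain $\Lambda_k(n)\le T$ by showing that every $(k,T)$-stable colouring is $(k,T')$-stable for all $T'$.

### B.1 At Most One Tuple

Let $k\le1$ and $T=9^n$. Consider vectors indexed by pairs $(S,\varphi)$, where $S$ is a colour set and $\varphi$ assigns $\pm1$ to the vertices of $W[S]$. There are at most $3^{2n}$ such pairs.

For a zigzag $Z$, let $\nu_Z(S_1,\varphi)$ count the $\pm1$-labellings of $W^Z$ that are constant on components and equal $\varphi$ at time 1. Set the other coordinates of $\nu_Z$ to zero.

Prefixing a set $S_0$ multiplies $\nu_Z$ by a matrix that depends only on $(S_0,S_1)$ and annihilates coordinates with $S\neq S_1$. Hence the span of the vectors for zigzags of length at most $L$ grows strictly with $L$ until it stabilises. Every $\nu_Z$ is therefore a linear combination of vectors for zigzags of length at most $9^n$. By projecting, we may take these to have the same first set as $Z$.

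It remains to express stability by homogeneous linear equations. The function $\nu_Z(S_1,\cdot)$ is a positive multiple of the indicator of those $\varphi$ that agree on all pairs connected in $W^Z$. Thus $\sum_\varphi\nu_Z(S_1,\varphi)\varphi(u)\varphi(v)$ equals $\|\nu_Z\|_1$ for connected pairs and 0 for all others. So $R^Z_{ab}$ is regular exactly when
$$\sum_\varphi\nu_Z(S_1,\varphi)\,\big(\varphi(v)-\varphi(v')\big)\sum_{u\in W_b}\varphi(u)=0\qquad\text{for all }v,v'\in W_a.$$

For (S0), we may assume $S_1=\{a\}$ by prefixing. The sum of $\nu_Z$ over those $\varphi$ that equal 1 on $H$ is proportional to $2^g$, where $g$ is the number of classes in $G$. The symmetric statement holds with the same constant. So (S0) says that these two sums are equal.

Both kinds of equation pass to linear combinations, which proves the upper bound of Theorem 2. ∎

### B.2 Several Tuples

Call a zigzag *narrow* if each of its sets has at most three colours.

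**Lemma 4.** *For an equitable colouring, every link $R^Z_{ab}$ is the link of a narrow zigzag.*

*Proof.* A *tandem walk* is a sequence of pairs of space-time vertices at a common time. Each step moves one member horizontally, or moves both vertically in the same direction.

Recording colours turns a tandem walk into a narrow zigzag $Z'$. A horizontal step from colours $(p,q)$ to $(p',q)$ contributes $\{p,q\}\subseteq\{p,p',q\}\supseteq\{p',q\}$, and a vertical step repeats the current set. Sending each new time to the original time maps connected vertices of $W^{Z'}$ to connected vertices of $W^Z$. So if the walk starts at time 1 with colours $(a,b)$, then $R^{Z'}_{ab}\subseteq R^Z_{ab}$.

Let $(u,v)\in R^Z_{ab}$. Cut a path from $(u,1)$ to $(v,1)$ at a vertex of latest time $t$. This gives two paths from time 1 to time $t$ that stay within $[1,t]$. We claim that a tandem walk along them brings $(u,1)$ and $(v,1)$ together.

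This is clear if $t=1$. Otherwise contract the horizontal steps, leaving time sequences $f(0),\dots,f(p)$ and $g(0),\dots,g(q)$ with steps $\pm1$. Form a graph on the pairs $(i,j)$ with $f(i)=g(j)$, joining two pairs if both indices differ by one. The degree of $(i,j)$ is $u_iu'_j+d_id'_j$, where $u,u'$ count neighbouring indices of later time and $d,d'$ count those of earlier time.

Interior indices have two neighbours, and at times 1 and $t$ both lie on the same side. It follows that only $(0,0)$ and $(p,q)$ have odd degree, so they lie in one component. Reinserting horizontal steps proves the claim.

The resulting narrow zigzag has $(u,v)$ in its link. Follow this tandem walk by its reverse. In the zigzag so obtained, every vertex of $W_a\cup W_b$ at the first time is connected to its own copy at the last time: lift the outward colour walk from that vertex and then retrace the lift.

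Starting from $\{a,b\}$, concatenate these out-and-back zigzags over all $(u,v)\in R^Z_{ab}$. The resulting link contains $R^Z_{ab}$. It is also contained in $R^Z_{ab}$, because the concatenation records a tandem walk in $Q^Z$. ∎

Let $D(n)$ be the largest number of divisors of an integer at most $n$. It is classical that $D(n)=n^{O(1/\log\log n)}$ (Hardy and Wright, 1979, §18.1).

**Lemma 5.** *Fix a $(k,T)$-stable colouring and colours $a,b$. Let $\mathcal R$ be the set of links from $a$ to $b$ of zigzags with at most $T$ sweeps.*

1. *If $k\ge2$, then $|\mathcal R|\le(n+1)^{D(n)+1}$.*
2. *If $k\ge\lfloor\log n\rfloor+2$, then all intersections of members of $\mathcal R$ are regular, and $|\mathcal R|\le(n+1)^{\lfloor\log n\rfloor+1}$.*

*Proof.* An intersection of at most $k$ links is the restriction of an equivalence relation to $W_a\times W_b$. By (Sk), both it and its transpose are regular.

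Let $R\subseteq R'$ be two non-empty intersections of this kind. The distinct sets $R(u)$ partition $W_b$. If $R(u)$ meets $R'(v)$, then $R(u)\subseteq R'(u)=R'(v)$. Hence
$$\deg R\ \text{ divides }\ \deg R'.\tag{2}$$
In particular, a strict inclusion at least doubles the degree.

Fix $v\in W_a\cap V(G)$. Then $R(v)\subseteq V(G)$ determines $R\in\mathcal R$. Indeed, if $R(v)=R'(v)$, then $R$, $R'$ and $R\cap R'$ have the same degree and so coincide.

For part 1, consider the links of a given degree $d\geq1$. By (2), two distinct sets $R(v)$ meet in 0 points or in a proper divisor of $d$. This allows at most $D(n)$ intersection sizes. Frankl and Wilson (1981) show that a family of subsets of an $n$-set with at most $s$ pairwise intersection sizes has at most $\sum_{i\le s}\binom ni\le(n+1)^s$ members. Summing over $d$ and adding the empty link gives the bound.

For part 2, suppose that an intersection of more than $k$ links is irredundant. Its first $k$ partial intersections are then non-empty and strictly decreasing. By (2), the first has degree at least $2^{k-1}>n$, which is impossible. So every intersection is an intersection of at most $k$ links, and (2) applies to all non-empty ones.

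For non-empty $X\subseteq R(v)$, let $R_X\subseteq R$ be the intersection of all $R'\in\mathcal R$ with $X\subseteq R'(v)$. Start with a single point. While $R_X\ne R$, add to $X$ a point of $R(v)\setminus R_X(v)$. Each addition at least doubles $\deg R_X$. Thus every non-empty link is $R_X$ for a set $X$ of at most $\lfloor\log n\rfloor+1$ vertices of $G$, which gives the bound. ∎

*Proof of Theorem 3.* Let $N$ be the relevant bound in Lemma 5, and put $T=(n+1)^3N^6+1$. Fix a $(k,T)$-stable colouring. It has at most $n$ colours.

The *type* of a narrow zigzag consists of $S_1$ and the partition of the first slice by components of $W^Z$. A type is determined by $S_1$ and at most six links. So narrow zigzags of length at most $T$ have fewer than $T$ types.

The type of $(S_0,S_1,\dots,S_L)$ depends only on $S_0$ and the type of $(S_1,\dots,S_L)$. Hence the set of types attained with length at most $L$ grows strictly until it stabilises, and it must stabilise before length $T$.

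By Lemma 4, every link of every zigzag is therefore a link of a zigzag of length at most $T$. So the colouring is $(k,T')$-stable for all $T'$. If $k\ge\lfloor\log n\rfloor+2$, part 2 of Lemma 5 makes it $(k',T')$-stable for all $k'$ and $T'$. Lemma 2 completes the proof. ∎

### B.3 Comparison with 2-FWL

Suppose that 2-FWL does not separate $G$ and $H$. Take its common stable colouring of $V(G)^2\sqcup V(H)^2$, and colour each vertex $v$ by the colour of $(v,v)$.

We use the standard properties of this colouring. Unions of pair colours include equality and adjacency, and they are closed under union, intersection and composition. For such a relation $R$, the number $|R(v)|$ depends only on the colour of $v$. Colours are equally frequent in the two graphs.

The vertex colouring is therefore equitable. By induction on $m$, the relation "$(u,s)$ and $(v,t)$ are joined in $W^Z$ by a walk of at most $m$ steps" is a union of pair colours. So all intersections of links are regular, and no network separates the graphs.

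For the converse, take $K_{3,3}$ and the triangular prism. Both are connected and 3-regular on six vertices, so the constant colouring is stable for all $k$ and $T$. However, 2-FWL detects the triangles of the prism. ∎

## C Lower Bounds: Proofs

### C.1 Proof of Lemma 3

Let $Z$ have at most $T<\ell$ sweeps, and let $Y$ be a cluster. We call the vertices of $Y$ *nodes*. We show that $G^Z$ and $H^Z$ have the same number of components above $Y$, and that these components share the $2r$ vertices above each node equally. This makes every link regular.

If $Y$ contains a clash edge, then the vertices above that edge are connected. By lifting, everything above $Y$ is connected in both graphs. From now on, assume that $Y$ has no clash edge.

**Mapping the cluster to a tree.** The states occurring in $Y$ at any one time are pairwise adjacent, so they form a vertex or an edge of $C$. These cliques are non-empty during an interval of times, and consecutive ones are nested in the same direction as the sets of $Z$. Lift them successively to the universal covering tree $\widetilde C$, preserving inclusions.

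This maps $Y$ to $\widetilde C$. Transitions map to edges, and bridges and vertical edges map to points. Within one sweep, all lifted cliques lie in the one at the peak. The image of $Y$ is thus a subtree with at most $T$ edges.

Call the components left after deleting the bridges of $Y$ *strands*. Each strand belongs to one register and occupies an interval of times. The nodes of one register at one time are equal or adjacent, so distinct strands of that register occupy disjoint intervals.

Since $\widetilde C$ is a tree, the transition and vertical edges above a strand form $2r$ disjoint copies of it. We call these copies *tracks*.

**Clusters without tests.** If $Y$ has no test node, then it has no bridge and is a single strand. Its $2r$ tracks are the components in both graphs.

**Clusters with tests.** Otherwise every component above $Y$ contains one of the two cycles above a fixed test node. The flip $\iota$ is an automorphism above $Y$ that exchanges these cycles. So there is either one component, or two that share each node equally. It remains to show that the number agrees in $G$ and $H$. There are two cases.

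*Case 1: two strands are joined both by an $\mathsf{in}$-bridge and by an $\mathsf{out}$-bridge.* The images of both strands contain the path in $\widetilde C$ between the images of these bridges. This path projects to a run of length at most $T<\ell$, which is not accepted. So some register holds a non-constant vector at one of its test states along the path.

In the strand of that register, consider the $r$ tracks that have sign 0 at the $\mathsf{in}$-bridge. A test cycle connects them there. At the failed test they have both signs, so they meet both test cycles. There is thus a single component in both graphs.

*Case 2: no two strands are joined in both ways.* Form the simple graph whose vertices are the strands, with two strands adjacent if a bridge joins them. This graph is a forest. Indeed, on a cycle, the strand that ends first would have two neighbours of the same register, both present at its last time.

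Each edge of the forest represents only $\mathsf{in}$-bridges or only $\mathsf{out}$-bridges. Choose a set of strands whose boundary consists exactly of the edges of the second kind. Applying $\iota$ above these strands is an isomorphism between the parts of $G^Z$ and $H^Z$ above $Y$. This proves the first claim.

**A separating zigzag.** Let $p_0,\dots,p_\ell$ be a shortest accepted run, and take the zigzag
$$\{p_0\}\subseteq\{p_0,p_1\}\supseteq\{p_1\}\subseteq\dots\supseteq\{p_\ell\},$$
where each state stands for both of its labels. It has at most $\ell$ sweeps and exactly two strands.

The tracks that start with sign 0 follow the contents of their register. Since every test passes, test cycles only join tracks of the same initial sign. Without bridges, there are therefore four components. The $\mathsf{in}$-bridges merge them into two.

The final contents are constant, so they are equal or complementary. The $\mathsf{out}$-bridges accordingly merge the two components in exactly one of $G$ and $H$. All components meet both ends. By Lemma 1, one graph has two full-length 0-dimensional bars and the other has one. ∎

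### C.2 The Hierarchy in Theorem 1

Let $C$ be a path of length $\ell$ from $\mathsf{in}$ to $\mathsf{out}$. Take $r=3$, let all operations be the identity, and let every state test both registers. The graphs have $12(\ell+1)$ vertices. For $k\le1$, choose $\ell=T+1$ and apply Lemmas 2 and 3.

For $k\ge2$, choose $\ell=2T+1$. We check that the labels are $(k,T)$-stable. A link from $a$ to $b$ is empty if these labels lie in different clusters. It contains all pairs within each graph if their cluster has a clash.

Otherwise, by Appendix C.1, the cluster covers a subpath with at most $T$ edges, so it cannot contain both kinds of bridge. The link then consists of the pairs of equal sign within each graph, with one exception. If $a,b$ belong to different registers and the bridges are at $\mathsf{out}$, then in $H$ it consists of the pairs of opposite sign.

An irregular intersection would therefore require one clash-free cluster reaching $\mathsf{in}$ and another reaching $\mathsf{out}$. Both contain the state of $a$, so together they would cover the whole path with at most $2T<\ell$ edges. This is impossible, and no $(k,T)$-network separates the graphs.

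Finally, let $p$ be the state at distance $T$ from $\mathsf{in}$. As in Appendix C.1, take one zigzag that walks from $p$ to $\mathsf{in}$ and another that walks from $p$ to $\mathsf{out}$. Each has at most $T+1$ sweeps.

For a vertex $v$ of label $(p,A)$, the sets $K_1(v)$ and $K_2(v)$ in (1) have six elements each. They coincide in $G$ and share three elements in $H$. So $v$ survives to the end of both zigzags with probability $1/6$ in $G$ and $1/9$ in $H$. One vertex-level layer with two filtrations separates the graphs. ∎
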